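# Near-Optimal Anti-Delay Kalman Filtering on Directed Sensor Networks with Packet Size Independent of the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a sensor network with transmission delays, the best estimate available to a node is the Kalman estimate from every measurement that could have reached it. Flooding attains this estimate, but its packets grow with the number of sensors and with the delay. We show that every node can stay within a factor $1+\varepsilon$ of the optimal covariance at every instant, using one broadcast per sample and a packet size independent of the number of sensors. The network may be directed, cyclic and time-varying, and may delay, reorder or lose packets.

The model is time-invariant and linear Gaussian, with positive definite process noise. Measurement matrices come from a finite catalogue, and noise levels lie in a fixed range. No sensor may miss an exponentially growing mode, which is automatic for kinematic vehicle models. If every node can hear from a jointly detectable set of sensors within $T\ge1/\varepsilon$ steps, packets and buffers of $O(\varepsilon^{-1}\log^3(1/\varepsilon)\log T)$ real numbers suffice.

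Under a coupling condition that holds for vehicle velocity sensors, we also prove a worst-case lower bound $\Omega(\varepsilon^{-1}\log(1+\varepsilon T))$ for small $\varepsilon$. It counts real numbers for linear filters and bits for arbitrary filters. If a coupled sensor misses an exponentially growing mode, the lower bound becomes linear in $T$.

**Index Terms**—Kalman filter, distributed algorithm, transmission delays, directed graph, buffer size.

## I. Introduction

Vehicles that track a common target combine sensors of different kinds over links whose direction and delay keep changing. A fusion center gives high accuracy, but it concentrates the traffic and is a single point of failure. A distributed Kalman filter (DKF) avoids the center by exchanging short packets between neighbors. The basic question is how much accuracy short packets must cost.

Consensus filters [2], [3] and decoupled local filters [4] improve their accuracy by running several exchanges per sample. Message passing on a tree reaches the centralized estimate after a number of exchanges equal to the diameter [5], but on a graph with cycles the same recursion counts measurements repeatedly. With one exchange per sample, known designs give stability, error bounds or optimized gains within a prescribed filter structure [3], [6], [7]. The trade-off between sensing and communication requirements is discussed in [8].

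Transmission delays are usually handled by buffering time-stamped measurements and filtering them again [9], [10]. The storage needed for exact out-of-sequence updates is studied in [11], and cheaper approximate updates are given in [12], [13].

Yu et al. [1] combine a buffer with finite-time message passing for vehicle-borne networks. They consider directed graphs, bound the error covariance, and invert that bound to obtain an allowable delay. Their buffer grows linearly with the delay, and their bound does not compare the filter with the best achievable one.

To our knowledge, no published DKF is guaranteed to be within $1+\varepsilon$ of the full-information optimum on arbitrary directed networks with packets independent of the network size. This paper gives such a filter for the time-invariant model of Assumptions 1 and 2. Let $\rho$ be the largest modulus of a mode that is unobservable from some sensor. The contributions are as follows.

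1. For $\rho\le1$, we construct a $(1+\varepsilon)$-optimal filter whose packets and buffers have size
$$O\big(\varepsilon^{-1}L^3\,[L+\log(1+\varepsilon T)]\big),\qquad L=O\big(\log(2\min\{n,1/\varepsilon\})\big),$$
where $n$ is the number of sensors (Theorem 2). The guarantee holds for each delivery schedule separately, and the nodes need not know the graph.

2. For $\rho=1$, on a fixed network with delays up to $d$ and under a coupling condition, we prove the lower bound $\Omega(\varepsilon^{-1}\log(1+\varepsilon d))$ for small $\varepsilon$ (Theorem 4). It applies to the buffer even if packets are unlimited. On suitable graphs it also applies to packets even if buffers are unlimited. It matches the upper bound when $d\ge1/\varepsilon$.

3. For $\rho<1$, a size independent of the delay suffices. For $\rho>1$, a size linear in the delay suffices and, under the coupling condition, is necessary (Theorems 3 and 4). These results give the order of the maximum allowable delay for a given size, or of its logarithm when $\rho=1$.

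Several ingredients have precedents. Coarsening old data follows the exponential histograms of Datar et al. [14], and our block sums are a form of preintegration [15]. Forwarding only the freshest sources is related to age-of-information observers [7] and to source detection [16]. The approximation of optimal weights by stationary ones is a turnpike argument in the sense of [17]. The new step is a relative covariance bound for this compression that is uniform over all delays and all numbers of sensors.

Section II states the problem and describes the buffer. Section III gives the algorithm, and Section IV proves the upper and lower bounds. Section V treats the vehicle model of [1], and Section VI concludes.

## II. Preliminaries and Notations

### A. Problem statement

The target state and the measurements of sensors $j=1,\dots,n$ satisfy
$$x_{k+1}=\Phi x_k+w_k\in\mathbb R^m,\qquad y^j_k=H_{\alpha(j)}x_k+v^j_k,\qquad k\ge0. \tag{1}$$
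The index $\alpha(j)$ is the *type* of sensor $j$. It refers to a fixed catalogue $H_1,\dots,H_q$.

**Assumption 1.** The vectors $x_0,w_k,v^j_k$ are independent, Gaussian and of zero mean. Their covariances are $P_0>0$, $Q>0$ and $I/s_j$, where $1\le s_j\le\kappa$.

Any finite collection of sensors with positive definite noise covariances has this form after whitening.

Let $\mathcal N_\alpha$ be the unobservable subspace of $(\Phi,H_\alpha)$. The eigenvalues of $\Phi$ on $\mathcal N_\alpha$ are the *hidden modes* of type $\alpha$. Let $\rho$ be their largest modulus over all types, with $\rho=0$ if there are none.

At each instant a node measures, processes the packets that arrive, outputs an estimate and broadcasts one packet. A *schedule* specifies which nodes receive each packet, and at which later instants. It is independent of the noises and is not known in advance.

Let $t_{ij}(k)$ be the latest $t$ such that a chain of deliveries and waiting periods leads from node $j$ at time $t$ to node $i$ at time $k$. Sensors with no such $t$ are ignored. Thus $t_{ii}(k)=k$, and $t_{ij}(k)<k$ for $j\ne i$. Define
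$$P^i_k=\operatorname{Cov}\big(x_k\mid y^j_t:\ t\le t_{ij}(k),\ j=1,\dots,n\big).$$
Flooding attains $P^i_k$, and no protocol does better.

**Definition 1.** For $0<\varepsilon\le1/2$, a filter is *$(1+\varepsilon)$-optimal* if, for every allowed schedule and all $i,k$,
$$\mathbb E\big[(x_k-\hat x^i_k)(x_k-\hat x^i_k)^T\big]\le(1+\varepsilon)P^i_k .$$
Its *size* is the largest number of scalars that a node puts in a packet or carries from one instant to the next. An identifier or a time stamp counts as one scalar.

**Assumption 2.** For every $i$ and $k\ge T$, the sensors $j$ with $t_{ij}(k)\ge k-T$ are jointly detectable.

For example, take a strongly connected digraph of diameter $d_g$ with jointly detectable sensors. Suppose a packet sent on a link at time $t$ arrives at time $t+1+\delta$, where the delay $\delta\in\{0,\dots,d\}$ varies arbitrarily. Then Assumption 2 holds with $T=d_g(d+1)$.

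Put $A=\Phi^T$. Write $\mathbb R^m=\mathcal S\oplus\mathcal M\oplus\mathcal U$ for the spectral subspaces of $A$ inside, on and outside the unit circle. Let $\Pi$ be the spectral projection onto $\mathcal M$. The orthogonal projection onto a subspace $W$ is $\mathsf P_W$, and the superscript $+$ denotes the pseudoinverse.

Constants $C$, and those in $O(\cdot)$, depend only on $\Phi,Q,P_0,\kappa$ and the catalogue. In Section IV-D they may also depend on the network.

### B. Multiresolution buffer

Fix an integer $L\ge1$ and a positive multiple $K$ of $m2^L$. Set
$$K_l=K/2^l\quad(0\le l<L),\qquad \bar T=2(T+K),\qquad \bar h=2^L\bar T/K .$$
The numbers $K_l$ are the *resolutions*. Each is at least $2m$.

Let $\mathcal F$ be the space of real scalar sequences satisfying the recurrence given by the characteristic polynomial of $A|_{\mathcal M}$. It is shift-invariant and has dimension at most $m$.

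A *block* is a dyadic interval of times, $I=[a2^e,(a+1)2^e)$. If its last time is $t$, its *age* at time $k$ is $k-t$. The *digest* of sensor $j$ on $I$ consists of
$$y^j_{t-s}\quad(0\le s<\min\{m,|I|\}),\qquad \sum_{s=0}^{|I|-1}f(s)\,y^j_{t-s}\quad(f\text{ in a basis of }\mathcal F). \tag{2}$$
It has $O(1)$ entries. By shift invariance, it is a linear function of the digests on the two halves of $I$.

At time $k$, the *record* of sensor $j$ with stamp $t$ and resolution $R$ contains $j,\alpha(j),s_j,t,R$ and the digests on all blocks with
$$I\subset[0,t],\qquad |I|\le\bar h,\qquad \operatorname{age}(I)<(2R+1)|I| . \tag{3}$$
There are at most $2R+1$ such blocks of each length. Increasing $k$ or decreasing $R$ only deletes digests.

Call a block $I\subset[0,k]$ *admissible* if $|I|=1$ or $|I|\le\operatorname{age}(I)/R$. The maximal admissible blocks, called *$R$-cells*, partition $[0,k]$. The parent of a cell is not admissible, so every cell satisfies $\operatorname{age}(I)<(2R+1)|I|$. A cell of age less than $\bar T$ also satisfies $|I|\le\bar h$.

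We index time by the age $\tau=k-t$. Let $b_R(\tau)$ be the smallest age in the cell containing $\tau$. Then $b_R$ is nondecreasing, $\tau/2\le b_R(\tau)\le\tau$, and $b_R(\tau)=\tau$ for $\tau<2R$.

**Definition 2.** A vector sequence $\omega(0),\dots,\omega(k)$ is *$R$-representable* if it vanishes for $\tau\ge\bar T$ and, on each $R$-cell, each coordinate agrees with a member of $\mathcal F$ except at the $m$ smallest ages of that cell.

Suppose such a sequence vanishes on every cell not contained in $[0,t]$. Then $\sum_\tau\omega(\tau)^Ty^j_{k-\tau}$ is a linear function of the record with stamp $t$ and resolution $R$.

The $R$-representable sequences form a linear space, closed under multiplication by scalar functions of $b_R(\tau)$. This space contains the $R/2$-representable sequences, because the $R$-cells refine the $R/2$-cells.

## III. Anti-Delay DKF Algorithm

Each node keeps records of only the freshest sensors of each type. The resolution is halved each time the rank doubles.

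> **Algorithm 1** (node $i$, time $k$)
>
> **Step 1.** Add $y^i_k$ to the node's own record, which has resolution $K$. Form the digests of newly completed blocks from their halves. Delete from all records the digests that violate (3).
>
> **Step 2.** Merge the arriving packets one at a time.
> - For each sensor, keep the record with the latest stamp. In a tie, keep the finer resolution.
> - Within each type, rank the records from the latest stamp to the earliest, breaking ties by identifier.
> - Delete the records of rank at least $2^L$.
> - Prune each record of rank $r\in[2^l,2^{l+1})$ according to (3), to resolution at most $K_l$.
>
> **Step 3.** Output the conditional mean of $x_k$ given the stored digests.
>
> **Step 4.** Broadcast the stored records.

The output is linear in the digests. Its gains depend only on the model, the time and the record headers.

The *true rank* of a sensor at $(i,k)$ is its position, among the sensors of its type, in the order given by the stamps $t_{ij}(k)$ and the same tie rule. Sensors with true rank in $[2^l,2^{l+1})$ form *class $l$*.

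**Theorem 1.** For every schedule, after Step 2 node $i$ holds exactly the records of the sensors of true rank less than $2^L$. A sensor $j$ in class $l$ has stamp $t_{ij}(k)$ and resolution $K_l$. The size of the filter is
$$O\big(LK\,[L+\log(1+T/K)]\big). \tag{4}$$

*Proof.* We use induction on $k$. The node's own record has rank 1 and is correct.

Let $j\ne i$ have true rank $r<2^L$. The value $t_{ij}(k)$ is attained either at node $i$ at time $k-1$, or at the sender of an arriving packet when that packet was sent. Stamps do not decrease along deliveries or while waiting. Hence every sensor ranked above $j$ at that earlier event is ranked above $j$ at $(i,k)$. The earlier rank of $j$ was therefore at most $r$, and its record is available with the right stamp and at least the required resolution.

No available record has a stamp later than the true one. So the record of $j$ has rank at most $r$ throughout the merging, and it is neither deleted nor pruned too far. Once all these records are present, they occupy their true ranks.

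Each class contains at most $2^l$ records of each type. Each record has at most $2K_l+1$ blocks of each length, and there are at most $1+\log_2\bar h$ lengths. Summing over $l$ gives (4). $\square$

**Remark 1.** Merging selects records and never adds them together. Cycles and duplicate deliveries therefore cause no double counting.

## IV. Performance Analysis

### A. Dual description of the estimation error

Fix $i$, $k$, a vector $c$, and a set of sensors containing $i$. Let $a_j=k-t_{ij}(k)$. A linear estimate of $c^Tx_k$ has the form $\sum_{j,\tau}\omega_j(\tau)^Ty^j_{k-\tau}$, with $\omega_j(\tau)=0$ for $\tau<a_j$.

Let $\mathsf H$ be the stack of $H_1,\dots,H_q$. Let $u$ be the stack of the total weights $u^\alpha=\sum_{\alpha(j)=\alpha}\omega_j$. Define
$$g(\tau)=\mathsf H^Tu(\tau),\qquad \lambda(\tau)=A\lambda(\tau-1)-g(\tau),\qquad A\lambda(-1):=c . \tag{5}$$
With $w_{-1}:=x_0$, substitution of (1) shows that the estimation error is
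$$\sum_\tau\lambda(\tau)^Tw_{k-\tau-1}-\sum_{j,\tau}\omega_j(\tau)^Tv^j_{k-\tau}.$$
Its variance is $\sum_\tau\lambda^TQ_\tau\lambda+\sum_{j,\tau}|\omega_j|^2/s_j$, where $Q_\tau=Q$ for $\tau<k$ and $Q_k=P_0$.

From now on $\omega_j,u,g,\lambda$ denote the optimal sequences, and $E$ denotes the optimal variance. We write $\|\cdot\|$ for the $\ell^2$ norm over ages, so $\|\lambda\|^2\le CE$. By orthogonality, any other admissible weights $\hat\omega_j$ have variance
$$E+\sum_\tau(\hat\lambda-\lambda)^TQ_\tau(\hat\lambda-\lambda)+\sum_j\|\hat\omega_j-\omega_j\|^2/s_j . \tag{6}$$

Let $N_\alpha(\tau)$ be the sum of $s_j$ over the sensors of type $\alpha$ with $a_j\le\tau$. The *profile* $p(\tau)=(N_1(\tau),\dots,N_q(\tau))$ is nondecreasing, and its nonzero entries are at least 1. For a profile $p$, put
$$\mathsf N=\operatorname{diag}(N_\alpha I),\qquad M_p=(\mathsf H^T\mathsf N\mathsf H)^+,\qquad S_p=\mathsf N\mathsf HM_p,$$
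$$W_p=\operatorname{range}M_p,\qquad \mathcal C_p=\sum_{s<m}A^sW_p,\qquad \varphi(p)=\sum_{N_\alpha>0}(1+\ln N_\alpha).$$
The subspaces $W_p$ and $\mathcal C_p$ depend only on the support of $p$, so there are finitely many of them. The space $\mathcal C_p$ is $A$-invariant, and its orthogonal complement is the unobservable subspace of the types present.

Minimizing the measurement noise for a given $g(\tau)\in W_{p(\tau)}$ gives
$$u(\tau)=S_{p(\tau)}g(\tau),\qquad \omega_j(\tau)=\frac{s_j\,u^{\alpha(j)}(\tau)}{N_{\alpha(j)}(\tau)}\quad(\tau\ge a_j). \tag{7}$$
Thus $(\lambda,g)$ minimizes
$$\sum_{\tau=0}^k\big[\lambda(\tau)^TQ_\tau\lambda(\tau)+g(\tau)^TM_{p(\tau)}g(\tau)\big] \tag{8}$$
subject to (5) and $g(\tau)\in W_{p(\tau)}$. Also, by (5),
$$\lambda(\tau)-A^\tau c\in\mathcal C_{p(\tau)}. \tag{9}$$

Call a family of linear maps $F_p$ *regular* if its operator norms satisfy $|F_p|\le C$, and $|F_{p'}-F_p|\le C(\varphi(p')-\varphi(p))$ whenever $p\le p'$.

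**Lemma 1.** The families $M_p$ and $S_p$ are regular.

*Proof.* Fix the support. Then $M_p$ is bounded, because the nonzero $N_\alpha$ are at least 1. Stewart's theorem [18] states that, if $X$ has full column rank, $(X^TDX)^{-1}X^TD$ is bounded uniformly over positive diagonal matrices $D$. Applied to the rows of $\mathsf H$ that are present, restricted to $W_p$, it bounds $S_p$.

Let $\mathsf I_\alpha$ be the coordinate projection onto type $\alpha$. The derivatives of $M_p$ and $S_p$ with respect to $\ln N_\alpha$ are $-M_p\mathsf H^T\mathsf I_\alpha S_p$ and $(I-S_p\mathsf H^T)\mathsf I_\alpha S_p$. Both are bounded.

If $p\le p'$ have different supports, then $\varphi(p')-\varphi(p)\ge1$, and boundedness suffices. $\square$

**Lemma 2.** Discarding all sensors of true rank at least $2^L$ multiplies $E$ by at most $1+C2^{-L}$.

*Proof.* Keep $u$, and distribute it among the remaining sensors in proportion to $s_j$. Wherever a type loses a sensor, its remaining total precision is at least $2^L-1$. Nothing changes at age 0, where only sensor $i$ is present.

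The variance therefore increases by at most $\sum_{\tau\ge1}|u(\tau)|^2/(2^L-1)$. For $\tau\ge1$, Lemma 1 and (5) give $|u(\tau)|\le C(|\lambda(\tau)|+|\lambda(\tau-1)|)$. The claim follows from $\|\lambda\|^2\le CE$. $\square$

**Lemma 3.** Let $p'(\tau)$ be nondecreasing profiles, and let $e(\tau)\in\mathcal C_{p'(\tau)}+\mathcal S$. There are sequences $\delta,\gamma$, both zero before the first nonzero $e(\tau)$, such that
$$\delta(\tau)=A\delta(\tau-1)+e(\tau)-\gamma(\tau),\qquad \gamma(\tau)\in W_{p'(\tau)},$$
$$|\gamma(\tau)|\le C\sum_{0\le s<m}|e(\tau-s)|,\qquad \|\delta\|+\|\gamma\|\le C\|e\| .$$

*Proof.* Split each $e(\tau)$ into a part in $\mathcal C_{p'(\tau)}$ and a part in $\mathcal S$, each of norm at most $C|e(\tau)|$. Steer the first part to zero with $m$ inputs from $W_{p'(\tau)}$, and let the second decay geometrically. Add these responses over $\tau$ and apply Young's convolution inequality. $\square$

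### B. Approximation by stationary weights

We first construct the stationary solution of (8) for a constant profile.

**Lemma 4.** There are regular families of linear maps $\Lambda_p,G_p,\Xi_p$ on $\mathcal M$ that vanish on $\mathcal M\cap\mathcal C_p$ and have the following properties. The map $\Lambda_p-I$ has values in $\mathcal C_p$, the map $G_p$ has values in $W_p$, and
$$\Lambda_pA=A\Lambda_p-G_pA,\qquad M_pG_p=\mathsf P_{W_p}\Xi_p,\qquad \mathsf P_{\mathcal C_p}(Q\Lambda_p-\Xi_p+\Phi\,\Xi_pA)=0 . \tag{10}$$

*Proof.* Fix $W=W_p$ and $\mathcal C=\mathcal C_p$, and allow any positive semidefinite $M$ on $W$. Write $\Lambda=I+Y$, and seek $Y,\Xi:\mathcal M\to\mathcal C$ and $G:\mathcal M\to W$. The three equations take values in $\mathcal C$, $W$ and $\mathcal C$, so they form a square linear system.

Its kernel is invariant under right multiplication by $A|_{\mathcal M}$. If the kernel is nonzero, it contains a complex eigenvector of this operation, with an eigenvalue $z$ of modulus one. Evaluating that eigenvector at a suitable point gives $(y,g,\xi)\ne0$ with
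$$Ay=z(y+g),\qquad Mg=\mathsf P_W\xi,\qquad \mathsf P_{\mathcal C}(Qy-\xi+z\Phi\xi)=0 .$$
It follows that
$$y^*Qy=y^*\xi-z(Ay)^*\xi=-g^*\xi=-g^*Mg\le0 .$$
Hence $y=0$, $g=0$ and $\xi\perp W$. The last equation now gives $v^*\xi=z(Av)^*\xi$ for all $v\in\mathcal C$. So $\xi\perp A^sW$ for every $s$, and $\xi=0$, a contradiction.

The system is therefore invertible. Its matrix is affine in $M$, so the solution is bounded and Lipschitz on the compact convex set $0\le M\le CI$. Regularity follows from Lemma 1.

The same uniqueness argument applies to the restrictions of the maps to the invariant subspace $\mathcal M\cap\mathcal C$. There $(Y,G,\Xi)=(-I,0,0)$ is a solution, which proves the vanishing. $\square$

The next lemma shows that a mode on the unit circle cannot concentrate its energy at a single large age.

**Lemma 5.** Put $c_\tau=A^\tau\Pi c$. If $\tau/2\le b\le\tau\le k$, then
$$\operatorname{dist}(c_\tau,\mathcal M\cap\mathcal C_{p(b)})^2\le CE/(\tau+1).$$

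*Proof.* Let $v(s)$ be the class of $c_s$ in $\mathcal M/(\mathcal M\cap\mathcal C_{p(b)})$, and put $F(t)=\sum_{s<t}|v(s)|^2$. By (9), $|v(s)|\le|\Pi\lambda(s)|$ for $s\le b$. Hence $F(b+1)\le CE$.

For every $h\ge1$, the map induced by $A^h$ has eigenvalues of modulus one. The Cayley–Hamilton theorem therefore gives
$$|v(t)|^2\le4^m\sum_{s=1}^m|v(t-sh)|^2\qquad(1\le h\le t/m).$$
Averaging over $h$ gives $|v(t)|^2\le CF(t)/t$ for $t\ge m$. The same bound is immediate for $1\le t<m$.

Thus $F(t+1)\le(1+C/t)F(t)$, and so $F(\tau)\le CF(b+1)$. This proves the lemma for $\tau\ge1$. For $\tau=0$ it follows from $F(1)\le CE$. $\square$

Now let $\rho\le1$, so that $\mathcal U\subset\mathcal C_{p(0)}$. Let $b$ be a nondecreasing map of ages with $b(\tau)\le\tau$. Let $-1\le\sigma<k$ satisfy $b(\sigma+1)=\sigma+1$.

Write $p'(\tau)=p(b(\tau))$ and $\varphi_\tau=\varphi(p(\tau))$, and set $\varphi_{k+1}=\varphi_k+1$. For $\sigma<\tau\le k$ define
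$$(\lambda^\circ,g^\circ,\xi^\circ)(\tau)=(\Lambda_{p'(\tau)}c_\tau,\ G_{p'(\tau)}c_\tau,\ \Xi_{p'(\tau)}c_\tau),$$
$$r(\tau)=\operatorname{dist}(c_\tau,\mathcal M\cap\mathcal C_{p'(\tau)}),\qquad \Delta(\tau)=\min\{1,\varphi_{\tau+1}-\varphi_{b(\tau)}\}.$$
By Lemma 4, the three stationary sequences are bounded by $Cr(\tau)$. Their mismatch in (5) is
$$e(\tau)=A\lambda^\circ(\tau-1)-g^\circ(\tau)-\lambda^\circ(\tau),\qquad A\lambda^\circ(\sigma):=A\lambda(\sigma).$$
We set $e(\tau)=0$ for $\tau\le\sigma$.

**Lemma 6.** Lemma 3 applies to $e$. Let $(\hat\lambda,\hat g)$ equal $(\lambda,g)$ for $\tau\le\sigma$, and $(\lambda^\circ+\delta,\ g^\circ+\gamma)$ for $\tau>\sigma$. This pair satisfies the recursion in (5), and
$$\|\hat\lambda-\lambda\|^2+\|\hat g-g\|^2+\|\gamma\|^2\le C\mathcal D,\qquad \mathcal D=|A\lambda(\sigma)|^2+\sum_{\tau>\sigma}\Delta(\tau)r(\tau)^2 . \tag{11}$$

*Proof.* By (9), $e(\sigma+1)$ is congruent to $A^{\sigma+1}(c-\Pi c)$ modulo $\mathcal C_{p(\sigma+1)}$. It therefore lies in $\mathcal C_{p(\sigma+1)}+\mathcal S$. Also $r(\sigma+1)\le|\Pi A\lambda(\sigma)|$, so $|e(\sigma+1)|\le C|A\lambda(\sigma)|$.

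For $\sigma<\tau<k$, (10) and regularity give
$$e(\tau+1)=A(\Lambda_{p'(\tau)}-\Lambda_{p'(\tau+1)})c_\tau\in\mathcal C_{p'(\tau+1)},\qquad |e(\tau+1)|\le C\Delta(\tau)r(\tau). \tag{12}$$
So Lemma 3 applies, and $\|\delta\|^2+\|\gamma\|^2\le C\mathcal D$. The recursion holds by construction.

Put $\zeta=\hat\lambda-\lambda$ and $h=\hat g-g$. Both vanish for $\tau\le\sigma$, and
$$\zeta(\tau)\in\mathcal C_{p(\tau)},\qquad h(\tau)=A\zeta(\tau-1)-\zeta(\tau)\in W_{p(\tau)}.$$
In particular $\|h\|\le C\|\zeta\|$.

Let $\langle\cdot,\cdot\rangle$ be the bilinear form of (8). Optimality gives $\langle(\lambda,g),(\zeta,h)\rangle=0$. Hence
$$C^{-1}\|\zeta\|^2\le\langle(\zeta,h),(\zeta,h)\rangle=\langle(\lambda^\circ,g^\circ),(\zeta,h)\rangle+\langle(\delta,\gamma),(\zeta,h)\rangle .$$
The last term is at most $C\sqrt{\mathcal D}\,\|\zeta\|$. With $\xi^\circ(k+1)=0$, summation by parts turns the other term into
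$$\sum_{\tau>\sigma}\zeta(\tau)^T\big[Q_\tau\lambda^\circ(\tau)-\xi^\circ(\tau)+\Phi\xi^\circ(\tau+1)\big]+\sum_{\tau>\sigma}h(\tau)^T\big[M_{p(\tau)}g^\circ(\tau)-\xi^\circ(\tau)\big].$$

For $\tau<k$, both summands would vanish by (10) if every map were evaluated at $p(\tau)$. All the profiles that actually occur lie between $p(b(\tau))$ and $p(\tau+1)$, and the stationary maps at these profiles vanish on $\mathcal M\cap\mathcal C_{p'(\tau)}$. By regularity, the summands are at most $C\Delta(\tau)r(\tau)(|\zeta(\tau)|+|h(\tau)|)$. The same bound holds at $\tau=k$, because $\Delta(k)=1$.

The Cauchy–Schwarz inequality now gives $\|\zeta\|^2\le C\sqrt{\mathcal D}\,\|\zeta\|$, and (11) follows. $\square$

**Lemma 7.** Suppose that Assumptions 1 and 2 hold, that $\rho\le1$, and that the sensors used are those of true rank less than $2^L$. For each resolution $R$ there is an $R$-representable sequence $u_R$ with the following properties, where $\lambda_R$ is obtained from $u_R$ by (5).

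1. $u_R^\alpha(\tau)=0$ whenever $N_\alpha(b_R(\tau))=0$.
2. $\|\lambda_R-\lambda\|^2+\|u_R-u\|^2\le CLE/R$.
3. $|u_R(\tau)|^2\le CE/\tau$ for $\tau\ge R$.

*Proof.* If $k<R$, take $u_R=u$. Otherwise choose $\sigma\in[R/2,R)$ with $|\lambda(\sigma)|^2\le CE/R$. Apply Lemma 6 with $b=b_R$, and set $u_R(\tau)=S_{p'(\tau)}\hat g(\tau)$. Then $\lambda_R=\hat\lambda$, and property 1 holds.

By Lemma 5, $r(\tau)^2\le CE/(\tau+1)$. Together with (12) and the choice of $\sigma$, this gives $|e(\tau)|^2\le CE/\tau$ for all $\tau>\sigma$. Property 3 follows from the pointwise bound in Lemma 3.

Every cell beyond $\sigma$ satisfies $\sum_{\tau\in\text{cell}}(\tau+1)^{-1}\le2/R$. On a cell with ages $[b,b']$ we have $\Delta\le\varphi_{b'+1}-\varphi_b$. These differences telescope, and $\varphi_{k+1}\le CL$ because $N_\alpha\le\kappa2^L$. Hence $\mathcal D\le CLE/R$. Moreover,
$$u_R-u=S_{p(\tau)}(\hat g-g)+(S_{p'(\tau)}-S_{p(\tau)})\hat g .$$
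The last term vanishes for $\tau\le\sigma$, and is otherwise at most $C\Delta(\tau)(r(\tau)+|\gamma(\tau)|)$. Property 2 follows from (11).

It remains to check representability. The ages up to $\sigma+1$ are singleton cells. On each later cell, the coordinates of $S_{p'}G_{p'}A^\tau\Pi c$ belong to $\mathcal F$. By (12), $e$ is nonzero only at the smallest age of a cell. So $\gamma$ is supported on the $m$ smallest ages of the cells.

Finally, the freshest sensor of each type has been retained. Assumption 2 therefore gives $\mathcal M\subset\mathcal C_{p'(\tau)}$ for $\tau\ge2T$. Thus $g^\circ(\tau)=0$ for $\tau\ge2T$, and $e(\tau)=0$ for $\tau>\max\{2T,R\}$. It follows that $u_R(\tau)=0$ for $\tau\ge\bar T$. $\square$

### C. Near-optimality on directed networks

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\rho\le1$. For a sufficiently large constant $C_0$, take
$$L=\min\{\lceil\log_2(n+1)\rceil,\ \lceil\log_2(C_0/\varepsilon)\rceil\},$$
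or the second value if $n$ is unknown. Let $K$ be the least multiple of $m2^L$ that is at least $C_0L^2/\varepsilon$. Then Algorithm 1 is $(1+\varepsilon)$-optimal and has size
$$O\big(\varepsilon^{-1}L^3\,[L+\log(1+\varepsilon T)]\big).$$
For $T\ge1/\varepsilon$ this is $O(\varepsilon^{-1}\log^3(1/\varepsilon)\log T)$, uniformly in $n$ and in the schedule.

*Proof.* The size follows from (4), since $K=O(L^2/\varepsilon)$.

Fix $i,k,c$, and discard the sensors of true rank at least $2^L$. Either there are none, or by Lemma 2 this costs a factor of at most $1+\varepsilon/3$. Let $E$ and the optimal sequences refer to the remaining sensors. Write $b_l,u_l,\lambda_l$ for the objects of Lemma 7 at resolution $K_l$.

We give each class coarse weights, and let the next finer class correct their sum. Fix a type and omit its index. Define
$$\pi_j(\tau)=\frac{s_j\mathbf 1\{\tau\ge a_j\}}{N(\tau)},\qquad \theta_l=\sum_{j\text{ of class}\ \ge l}\pi_j,$$
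with $0/0=0$. By (7), $\omega_j=\pi_ju$. For $j$ in class $l$, set
$$\hat\omega_j=\pi_j(b_l)\,u_l+2^{-l}\big[\theta_{l+1}(b_l)\,u_l-\theta_{l+1}(b_{l+1})\,u_{l+1}\big]. \tag{13}$$
Here $\pi_j(b_l)$ means $\tau\mapsto\pi_j(b_l(\tau))$, and the bracket is zero for $l=L-1$.

*The estimate uses only stored digests.* The sequence $\hat\omega_j$ is $K_l$-representable. Suppose the bracket is nonzero at $\tau$. Since $b_{l+1}\le b_l$, some sensor of a class greater than $l$ is present at age $b_l(\tau)$. Then class $l$ has exactly $2^l$ members, all present at that age. So $\hat\omega_j$ vanishes on every cell that sensor $j$ has not completed, and Theorem 1 shows that the required digests are stored.

*The total weight is $u_0$.* By the same observation, the sum of (13) over class $l$ is $\theta_l(b_l)u_l-\theta_{l+1}(b_{l+1})u_{l+1}$, where the last term is absent for $l=L-1$. These sums telescope to $\theta_0(b_0)u_0$, which equals $u_0$ by property 1. The resulting trajectory in (5) is therefore $\lambda_0$.

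*The weights are close to optimal.* Let $f$ be a scalar sequence whose supremum norm and total variation are at most $\beta$. Then
$$\|f(b_l)u_l-fu\|^2\le2\beta^2\|u_l-u\|^2+2\|(f(b_l)-f)u_l\|^2\le C\beta^2LE/K_l . \tag{14}$$
Indeed, the first term is bounded by property 2. Only cells of length greater than one contribute to the second. On each of them $\sum|u_l|^2\le CE/K_l$ by property 3, and the squared oscillations of $f$ over the cells sum to at most $\beta^2$.

For $j$ in class $l$, the sequence $\pi_j$ jumps from zero to at most $\kappa2^{-l}$ and is nonincreasing afterwards. The sequence $\theta_{l+1}$ is nondecreasing with values in $[0,1]$, because sensors appear in order of rank. Apply (14) to $\pi_j$, and to $\theta_{l+1}$ at resolutions $K_l$ and $K_{l+1}$. This gives
$$\|\hat\omega_j-\omega_j\|^2\le C4^{-l}LE/K_l=C2^{-l}LE/K .$$

Sum over the at most $2^l$ sensors of each class, over the $L$ classes, and over the types. Together with property 2 and (6), this bounds the variance by $(1+CL^2/K)E\le(1+\varepsilon/3)E$.

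The conditional mean in Step 3 is at least as accurate as this estimate. Since $c$ is arbitrary and $(1+\varepsilon/3)^2\le1+\varepsilon$, the matrix inequality follows. $\square$

**Theorem 3.** Let Assumption 1 hold. If $\rho<1$, put $T_0=0$. Otherwise let Assumption 2 hold and put $T_0=T$. There is a $(1+\varepsilon)$-optimal filter of size
$$O\big(\min\{n,1/\varepsilon\}\,[T_0+\log(1/\varepsilon)]\big).$$

*Proof.* Use the ranking of Algorithm 1 with the same $L$, but let each record hold the raw samples of age at most $T_0+C\log(1/\varepsilon)$. The ranking argument of Theorem 1 and Lemma 2 still apply.

For $\sigma\ge T_0$ we have $\mathcal C_{p(\sigma)}+\mathcal S=\mathbb R^m$. Follow the optimal trajectory up to age $\sigma$, and then apply Lemma 3 to the single mismatch $e(\sigma+1)=A\lambda(\sigma)$. The resulting estimate uses no sample of age greater than $\sigma+m$, and its cost after age $\sigma$ is at most $C|\lambda(\sigma)|^2$.

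Let $F(\sigma)$ be the part of the optimal cost (8) from ages at least $\sigma$. Optimality gives
$$F(\sigma+1)\le C|\lambda(\sigma)|^2\le C\,[F(\sigma)-F(\sigma+1)].$$
Hence $F(\sigma)\le\mu^{\sigma-T_0}E$ for a constant $\mu<1$. The excess variance of the estimate above is at most $CF(\sigma)$, which is at most $\varepsilon E/3$ for $\sigma=T_0+O(\log(1/\varepsilon))$. If this $\sigma$ is at least $k$, no sample has been deleted. $\square$

### D. Lower bounds and the maximum allowable delay

A lower bound needs some interaction between what a sensor sees and what it misses. If each sensor observed its own independent subsystem, forwarding local estimates would be optimal. In this subsection subspaces are complexified.

**Definition 3.** A hidden mode $z$ of type $\alpha$ is *coupled* if every eigenvector $y$ of $A$ with eigenvalue $z$ satisfies
$$Qy\notin(I-z\Phi)\ker H_\alpha+\mathcal N_\alpha . \tag{15}$$

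**Remark 2.** Condition (15) holds in the following two cases.

- Suppose $H_\alpha\ne0$ and $z$ has geometric multiplicity one. The subspace in (15) has dimension at most $\dim\ker H_\alpha<m$, while the vectors $Qy$ span $\mathbb C^m$ as $Q$ varies. So (15) holds for almost every $Q$.
- Suppose $|z|=1$ and every such $y$ is orthogonal to $\mathcal N_\alpha$. Then $y$ is orthogonal to the whole subspace in (15), while $y^*Qy>0$. So (15) holds for every $Q>0$.

We say that a buffer or packet has *capacity* $B$ if it consists of $B$ real linear functions of the measurements, or of $B$ bits computed in any way. The estimate may be any function of what the node holds. The whole past schedule may be known to the nodes without charge.

**Theorem 4.** Fix a strongly connected digraph with jointly detectable sensors satisfying Assumption 1, and allow all delays in $\{0,\dots,d\}$. Suppose the type $\alpha$ of node $i$ has a coupled hidden mode $z$ with $|z|=\rho\ge1$. There are positive constants $c_0,\varepsilon_0,d_0$ such that, for $\varepsilon\le\varepsilon_0$ and $d\ge d_0$, every $(1+\varepsilon)$-optimal filter satisfies
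$$B\ge\begin{cases}c_0\,\varepsilon^{-1}\log(1+\varepsilon d),&\rho=1,\\ c_0\,d,&\rho>1.\end{cases} \tag{16}$$
This holds for each of the following quantities $B$.

(a) The capacity of the buffer of node $i$, even if all packets and all other buffers are unlimited.

(b) The capacity of the packets on a link $i\to i'$, even if all buffers and all other packets are unlimited, provided that $i'$ also has type $\alpha$ and the graph without $i$ is strongly connected.

*Proof.* Let the receiver $o$ be $i$ in case (a) and $i'$ in case (b). Fix any $k\ge d+n$.

*Step 1: a family of schedules.* Give delay $d$ to every link with an endpoint in $\{i,o\}$, and delay 0 to all other links, with two exceptions.

- In case (b), the packet sent from $i$ to $o$ at time $k-1$ arrives at time $k$.
- In schedule $a\in\{1,\dots,d\}$, the packets sent to $o$ at time $k-a$ by nodes other than $i$ arrive at time $k$.

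These $d$ schedules coincide before time $k$. At $(o,k)$, the profile at ages $1\le\tau<a$ is a fixed profile $p_*$ supported on type $\alpha$. Every sensor is present at ages $\tau\ge a+n$. The available information decreases as $a$ increases. Write $\mathcal C=\mathcal C_{p_*}=\mathcal N_\alpha^\perp$.

*Step 2: an information bound.* Let $Z$ be the buffer of $i$ after time $k-1$ in case (a), and its exceptional packet in case (b). This variable is the same in all $d$ schedules.

Let $v=(\sqrt{s_i}\,v^i_{k-\tau})_{\tau=1}^d$, which is standard Gaussian. Let $\mathcal G$ collect $x_0$ and all the other noises. The output of $o$ at time $k$ is a function of $(Z,\mathcal G)$. Put $\Sigma=\mathbb E\operatorname{Cov}(v\mid Z,\mathcal G)$. Then $0\le\Sigma\le I$, and
$$\operatorname{tr}(I-\Sigma)\le2B . \tag{17}$$
In the linear case this holds because $I-\Sigma$ is a projection of rank at most $B$. In the case of bits, the Gaussian maximum entropy inequality gives
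$$B\ln2\ge I(v;Z\mid\mathcal G)\ge-\tfrac12\ln\det\Sigma\ge\tfrac12\operatorname{tr}(I-\Sigma).$$

Choose $c\notin\mathcal C$ with $(A-zI)c\in\mathcal C$, taking $c\in\mathcal M$ if $|z|=1$. For complex $c$, the preceding lemmas are applied to its real and imaginary parts. In schedule $a$, let $E_a$ be the optimal error variance for $c^Tx_k$, and let $f_a$ be the coefficient vector of $v$ in the optimal estimate.

A $(1+\varepsilon)$-optimal output differs from the optimal estimate by at most $\varepsilon E_a$ in mean square. Therefore
$$f_a^*\Sigma f_a\le\varepsilon E_a . \tag{18}$$
To bound $E_a$, take the sequence equal to $z^\tau c$ for $\tau<a+n$ and zero afterwards. Its mismatches in (5), with zero input, lie in $\mathcal C$ except at age $a+n$. At that age all sensors are present. Lemma 3 repairs these mismatches and gives
$$E_a\le C\sum_{\tau\le a}|z|^{2\tau}. \tag{19}$$

*Step 3: the case $\rho=1$.* We claim that $G_{p_*}c\ne0$. The maps of Lemma 4 vanish on $(A-zI)c$. If $G_{p_*}c=0$, then (10) shows that $y=\Lambda_{p_*}c$ is an eigenvector of $A$ with eigenvalue $z$. It also shows that $\xi=\Xi_{p_*}c$ lies in $\ker H_\alpha$ and that $Qy-(I-z\Phi)\xi\in\mathcal N_\alpha$. This contradicts (15).

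Apply Lemma 6 with $\sigma=-1$ and $b(\tau)=\tau$. Here $r(\tau)\le|c|$, so $\mathcal D\le C$. Hence the optimal $g$ is within a constant $\ell^2$ distance of $z^\tau G_{p(\tau)}c$. This last sequence is bounded and vanishes for $\tau\ge a+n$. By (7), there is a fixed vector $\eta\ne0$ such that
$$\|f_a-e_a\|\le C,\qquad e_a(\tau)=z^\tau\eta\,\mathbf 1\{\tau<a\}.$$
With (18) and (19), this gives $e_a^*\Sigma e_a\le C_1|\eta|^2(1+\varepsilon a)$ for a constant $C_1\ge1$.

Let $\varepsilon\le1/(16C_1)$. Starting from $a=1$, repeatedly pass to $a'=a+\lceil16C_1(1+\varepsilon a)\rceil$ as long as $a'\le d$. Then $a'-a\ge8C_1(1+\varepsilon a')$. So the unit vector $\hat e$ in the direction of $e_{a'}-e_a$ satisfies
$$\hat e^*\Sigma\hat e\le\frac{4C_1(1+\varepsilon a')}{a'-a}\le\frac12 .$$
These unit vectors have disjoint supports, so each contributes at least $1/2$ to $\operatorname{tr}(I-\Sigma)$. Each step multiplies $1+\varepsilon a$ by at most $1+C\varepsilon$. For small $\varepsilon_0$ and large $d_0$, there are therefore $\Omega(\varepsilon^{-1}\log(1+\varepsilon d))$ steps. Now (17) gives (16).

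*Step 4: the case $\rho>1$.* At ages $1\le\tau<a$, the optimality conditions for (8) provide multipliers $\xi(\tau)$ with
$$M_{p_*}g(\tau)=\mathsf P_{W_{p_*}}\xi(\tau),\qquad Q\lambda(\tau)=\xi(\tau)-\Phi\xi(\tau+1). \tag{20}$$
We first show that $g$ cannot vanish on a long window.

Let $\mathcal V_J$ be the space of all $y$ for which there are $\xi(0),\dots,\xi(J)\in\ker H_\alpha$ with $QA^\tau y=\xi(\tau)-\Phi\xi(\tau+1)$ for $\tau<J$. These spaces decrease with $J$. Fix $J$ so that $\mathcal V_J$ equals their intersection $\mathcal V$, which is $A$-invariant.

Suppose $\mathcal V$ contains a vector of $(\mathbb Cc+\mathcal C)\setminus\mathcal C$. Then $z$ is an eigenvalue of $A$ on $\mathcal V/(\mathcal V\cap\mathcal C)$, so $\mathcal V$ contains an eigenvector $y$ with eigenvalue $z$. Take multipliers $\xi(0),\dots,\xi(m+1)$ for $y$, and put $\tilde\xi(\tau)=\xi(\tau+1)-z\xi(\tau)$.

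These vectors lie in $\ker H_\alpha$, and $\tilde\xi(\tau)=\Phi\tilde\xi(\tau+1)$ for $\tau<m$. Hence $\tilde\xi(m)\in\mathcal N_\alpha$, and so $\tilde\xi(0)\in\mathcal N_\alpha$. But then $Qy=(I-z\Phi)\xi(0)-\Phi\tilde\xi(0)$ contradicts (15).

Now consider the finite-dimensional space of solutions of (5) and (20) on $J+1$ consecutive ages whose first $\lambda$ lies in $\mathbb Cc+\mathcal C$. We have shown that $g\equiv0$ forces this first $\lambda$ into $\mathcal C$. By linearity, its distance from $\mathcal C$ is at most $C$ times the norm of $g$ on the window. Apply this to the ages $a-J-1,\dots,a-1$. By (9) and (7),
$$\|f_a\|^2\ge C^{-1}|z|^{2a}\qquad(J+2\le a\le d).$$

The information sets are nested, so the optimal errors in schedules $a\le a'$ have covariance $E_a$. Divide the error in schedule $a$ by $|z|^a$. By (19), the Gram matrix of the normalized errors has entries at most $C|z|^{-|a-a'|}$, and hence has bounded norm.

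Up to sign, the vectors $\tilde f_a=f_a/|z|^a$ are the orthogonal projections of these errors onto the coordinates $v$. Therefore $\sum_a\tilde f_a\tilde f_a^*\le CI$. Using (18) and (19),
$$C\operatorname{tr}(I-\Sigma)\ge\sum_{a=J+2}^d\tilde f_a^*(I-\Sigma)\tilde f_a\ge(d-J-1)(C^{-1}-C\varepsilon).$$
With (17), this proves (16). $\square$

**Remark 3 (maximum allowable delay).** Fix a strongly connected network with jointly detectable sensors, and a sufficiently small $\varepsilon$. If $\rho\ge1$, assume the coupling hypothesis of Theorem 4. Let $d_{\max}$ be the largest delay bound for which a linear $(1+\varepsilon)$-optimal filter of size $B$ exists. Inverting Theorems 2–4, with $T=d_g(d+1)$, gives the following.

| Hidden modes | Range of $B$ | $d_{\max}$ |
|---|---|---|
| $\rho<1$ | $B\ge C\log(1/\varepsilon)$ | unlimited |
| $\rho=1$ | $B\ge C/\varepsilon$ | $\varepsilon^{-1}\exp(\Theta(\varepsilon B))$ |
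| $\rho>1$ | $B\ge C\log(1/\varepsilon)$ | $\Theta(B)$ |

## V. Application to Vehicle Tracking

The simulations of [1] use the constant-acceleration model
$$\Phi=\begin{bmatrix}1&T_s&T_s^2/2\\0&1&T_s\\0&0&1\end{bmatrix},$$
where $T_s>0$ is the sampling period. Each sensor measures position, velocity or acceleration, with a noise variance between $0.1$ and $2$. After rescaling the measurements, Assumption 1 holds with three types and $\kappa=20$, for any $Q,P_0>0$ and any number of such sensors.

Velocity and acceleration sensors miss the mode $z=1$, so $\rho=1$. The space $\mathcal F$ consists of the polynomials of degree at most two. A digest therefore has at most six entries: the last three samples, and the sums weighted by $1$, $s$ and $s^2$.

A position sensor observes the whole state. If every node can be reached from a position sensor in at most $h$ hops, Assumption 2 holds with $T=h(d+1)$. For fixed $\varepsilon$, Theorem 2 then gives packets of $O(\log(2+h(d+1)))$ numbers, whatever the number of vehicles and the diameter of the network.

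The matrix $A$ has a single eigenvector direction, and every nonzero invariant subspace contains it. By Remark 2, the hidden mode is coupled for every $Q>0$. Consider any fixed strongly connected network that contains a position sensor and a velocity or acceleration sensor. For small $\varepsilon$ and $d\ge1/\varepsilon$, the least size of a linear $(1+\varepsilon)$-optimal filter is
$$\Theta\big(\varepsilon^{-1}\log(1+\varepsilon d)\big).$$

These statements concern orders of growth. The constants depend on the model, including $T_s$, and have not been optimized. We report no simulations, and for short delays a raw buffer can be smaller.

## VI. Conclusion

For time-invariant Gaussian models with positive definite process noise, a finite sensor catalogue and bounded noise levels, short packets need cost almost no accuracy. If no sensor misses an exponentially growing mode and each node hears from a jointly detectable set within $T$ steps, one broadcast per sample brings every node within $1+\varepsilon$ of its full-information covariance. The packet size is logarithmic in $T$ and independent of the number of sensors.

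For coupled hidden modes on the unit circle, small $\varepsilon$ and delays of at least $1/\varepsilon$, this size is optimal among linear filters up to a constant on each fixed network. Uniformly over networks, it is worst-case optimal up to a factor polylogarithmic in $1/\varepsilon$. Removing that factor, allowing time-varying measurement matrices and treating arbitrarily weak sensors remain open.
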